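# Near-Optimal Adaptive Combination of Many Algorithms on Domains with Few Hidden Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running several algorithms on an instance reveals what kind of instance it is, and an optimal scheduler must use this information. We consider domains with $k$ hidden classes. The algorithms emit observations and solutions at known points of their runs. These reports have known finite distributions and are independent given the class, and switching is free. For any number of algorithms and processors, we compute a randomized policy whose expected time plus solution cost is within a factor $1+\epsilon$ of the best fully adaptive policy. The computation takes time $f(k,\epsilon)N^{O(1)}$, where $N$ is the input length. As a special case, the minimum-cost Pandora's box problem with positive opening costs and an explicit mixture of $k$ product distributions has an efficient approximation scheme. The earlier result for this problem was a constant factor under a separation assumption.

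## 1 Introduction

A collection of general algorithms can be specialized to a domain by deciding how they share the processor. Petrik [1] observed that a dynamic schedule both solves the instance and classifies it. He assumed that every instance is solvable by exactly one algorithm, formulated scheduling as a Markov Decision Process, and gave an approximation scheme for a constant number of algorithms. He also suggested an extension to solutions with costs.

The size of this process, and of its successors [2,3], is exponential in the number of algorithms. For many algorithms on one processor, a greedy schedule is within a factor 4 of the best fixed schedule, and a smaller factor is NP-hard [4,5]. Fixed schedules ignore the observed behavior of the algorithms, a limitation noted by Streeter and Smith [6]. The loss can be large. Take $k$ equally likely classes, each solved only by its own algorithm in time $B$, and a unit-time probe that names the class. An adaptive policy needs time $B+1$, whereas a fixed schedule needs at least $(k+1)B/2$ on average.

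We bound the number of *classes* and leave the number of algorithms free. Hidden classes are an established model for algorithm portfolios [7]. With one class and one processor, problems of this kind are solved by index rules [8,9]. With several classes, the closest result is due to Chawla, Gergatsouli, McMahan and Tzamos [10]. They study Pandora's box with $n$ boxes and a mixture of $k$ product distributions. They obtain a constant factor in time $n^{\tilde O(k^2/\gamma^2)}$, provided that on each box any two components are identical or $\gamma$-separated in total variation. We obtain the factor $1+\epsilon$ without separation, in a more general model, and the degree of our polynomial depends on neither $k$ nor $\epsilon$.

The main step shows that, on any one time scale, a bounded number of static schedules is almost as good as unlimited adaptation. Reductions to few adaptive blocks are known for independent items [11,12,13]. Here, arbitrarily many weak observations move the posterior in both directions, and each of them may change the value of every algorithm. Our proof rests on the fact that the gain from free computation is nonnegative. After smoothing, a nonnegative function is stable in the multiplicative sense, so the errors do not accumulate.

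Several tools are borrowed. Krylov [14] smoothed value functions to analyze piecewise constant controls, and Kalai and Vempala [15] used the multiplicative stability of exponential noise. Hellinger transforms are classical in the comparison of experiments [16]. The randomly shifted phases follow Sitters [17], and the trimming of partial solutions goes back to Ibarra and Kim [18].

Section 2 defines the framework and states the main theorem. Section 3 bounds the number of static schedules. Section 4 computes the policy. Section 5 gives applications and limits.

## 2 General Framework

The model has the following assumptions.

- **A1** There are $n$ algorithms and $m\le n$ identical processors. An algorithm uses at most one processor at a time. Switching and the scheduler's own computation are free.
- **A2** The instance belongs to a hidden class $c\in\{1,\dots,k\}$, drawn from a known prior $p^0$.
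- **A3** Each algorithm emits a *report* whenever its total processor time reaches one of finitely many known positive integers. A report has finitely many outcomes. Each outcome $y$ has a known cost $v(y)\in\{0,1,2,\dots\}\cup\{\infty\}$. A finite cost means that the outcome contains a solution of that cost.
- **A4** Given the class, all reports are independent, with known distributions.
- **A5** With probability one, some report has a finite cost.

The input lists all times, costs and rational probabilities in binary. Its length is $N$.

A *position* $x\in\mathbb R_{\ge0}^n$ records the time received by each algorithm. A *stage* advances the position by a vector $a\ge0$. Its *duration* is the norm

$$\|a\|=\max\Big\{\max_i a_i,\ \frac1m\sum_i a_i\Big\}.$$

A nonzero stage is a static schedule with the allocations $r_i=a_i/\|a\|$. A *policy* is a finite decision tree that, given the outcomes seen so far, chooses another stage or stops. Its *cost* is its total duration plus the smallest cost of an outcome seen. OPT is the infimum of the expected cost. Randomization does not lower this infimum.

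This definition covers arbitrary adaptive allocation functions with $0\le r_i(t)\le1$ and $\sum_i r_i(t)\le m$. Nothing is observed between consecutive reports, and progress $a$ needs time at least $\|a\|$. Each such interval can therefore be replaced by one stage.

We use the following *replay* argument several times. Suppose that position $z$ has been reached and its reports are stored. Any policy that starts at $x\le z$ can then be simulated. When it moves from $x'$ to $x''$, we move from $x'\vee z$ to $x''\vee z$, where $\vee$ is the coordinatewise maximum. No stage becomes longer, and every report that the policy needs is available.

**Theorem 1.** *There are a computable function $f$ and a deterministic algorithm with the following property. Given an input satisfying A1–A5 and a rational $\epsilon>0$, the algorithm constructs, in time $f(k,\epsilon)N^{O(1)}$, a randomized policy of expected cost at most $(1+\epsilon)\,\mathrm{OPT}$. The decisions of the policy can be computed within the same bound in expectation. The exponent of $N$ is an absolute constant.*

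For vectors indexed by classes, $|w|$ is the $\ell_1$ norm and $w\circ w'$ is the coordinatewise product. Conditioning on class $c$ is written $\mathbf P_c$ and $\mathbf E_c$.

## 3 Piecewise Static Policy

In this section we restrict the problem to one time scale and show that few stages suffice.

### 3.1 Capped Model

In the *capped model*, a solution of cost $D$ is available from the start, and A5 is not needed. We rescale times and costs so that $D=1$, and denote the optimum by $\mathrm{OPT}_1$.

Fix an integer $L\ge2$ and put $\delta=1/L$. Cap every outcome cost at 1 and round it up to one of the *levels* $0,\delta,\dots,1$. This raises the cost of any policy by between $0$ and $\delta$. We use rounded costs until the end of Section 4.3, but $\mathrm{OPT}_1$ refers to the costs before rounding.

For a stage from $x$ to $x'$, let $y$ be the joint outcome of its reports. Let $v(y)$ be their smallest cost, or 1 if there are no reports. Let $P(y)=(P_1(y),\dots,P_k(y))$ list the probabilities of $y$ under the classes.

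To limit the number of stages, we charge a price $\lambda\ge0$ for each. For weights $w\in\mathbb R^k_{\ge0}$ and a level $b$, define

$$V^\lambda_x(w,b)=\inf\sum_c w_c\,\mathbf E_c\big[\lambda\cdot\#\text{stages}+\text{duration}+\min\{b,\text{smallest new cost}\}\big].$$

The infimum is over policies that start at $x$. As a function of $w$, this is an infimum of nonnegative linear functions. It is therefore measurable, nondecreasing and homogeneous of degree one. Stopping at once shows that $V^\lambda_x(w,b)\le|w|b$.

A stage acts on functions of $(w,b)$ by

$$(T_{x,x'}F)(w,b)=\sum_y F\big(w\circ P(y),\min\{b,v(y)\}\big).$$

A *state* is a pair $(p,b)$ consisting of the posterior and the best level so far. For homogeneous $F$, the value $(T_{x,x'}F)(p,b)$ is the expectation of $F$ at the state after the stage. By A4, $T_{x,x''}=T_{x,x'}T_{x',x''}$ whenever $x\le x'\le x''$.

### 3.2 Properties

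**Theorem 2.** *There is an explicit integer $R=(k/\delta)^{O(1)}$ such that every capped model has a policy with at most $R$ stages, total duration at most $1/\delta$, and expected cost at most $\mathrm{OPT}_1+4\delta$.*

The proof uses three lemmas and the constants

$$\eta=\frac\delta k,\qquad \theta=\Big(\frac\eta9\Big)^2,\qquad \sigma=\frac{\eta}{40k},$$

$$M=1+L+\frac1{\theta^2\sigma^4}+\frac{L+k}{\theta\sigma^6},\qquad \lambda=\frac\eta{3M}.$$

Write $V=V^\lambda$. The *gain* from receiving a stage for free is

$$G_{x,x'}=V_x-T_{x,x'}V_{x'}.$$

**Lemma 1.** *We have $0\le G_{x,x'}(w,b)\le|w|(\lambda+\|x'-x\|)$. Moreover, for $x_0\le\dots\le x_t$,*

$$G_{x_0,x_t}=\sum_{r=0}^{t-1}T_{x_0,x_r}G_{x_r,x_{r+1}}.\tag{1}$$

*Proof.* Given the outcome $y$ of the stage, any policy from $x$ can be replayed from $x'$ at no greater cost. Summing over $y$ gives $T_{x,x'}V_{x'}\le V_x$. For the upper bound, a policy from $x$ may pay for the stage and then continue almost optimally. The sum in (1) telescopes because the operators compose. □

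The *charge* of a run is its duration plus its stage prices. To *truncate* a policy at $H$, stop it before any stage that would raise the charge above $H$.

**Lemma 2.** *If a policy has $w$-weighted priced cost at most $|w|$, then truncation at $H$ raises this cost by at most $|w|/H$. Consequently, for $|w|\le1$ and $|w'|\le\theta$,*

$$V_x(w+w',b)\le V_x(w,b)+\eta/3.\tag{2}$$

*Proof.* By Markov's inequality, the runs that are cut have weight at most $|w|/H$. The cost of each rises by at most 1.

For (2), take a policy that is arbitrarily close to optimal for $w$ and costs at most $|w|$. Truncate it at $H=\theta^{-1/2}$. No run now costs more than $H+1$. The total increase is at most $1/H+\theta(H+1)\le3\sqrt\theta=\eta/3$. □

We now smooth in the weights. Let $Z_1,\dots,Z_k$ be independent with density $e^{-|z|/\sigma}/(2\sigma)$, and put

$$\tilde F(w,b)=\mathbf E\,F(w\circ e^Z,b).$$

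Smoothing preserves homogeneity and commutes with every $T_{x,x'}$. We have $\mathbf E\,e^{\pm|Z_c|}=1/(1\mp\sigma)$. Monotonicity and homogeneity of $V$, together with Lemma 1, therefore give

$$(1+\sigma)^{-k}V_x\le\tilde V_x\le(1-\sigma)^{-k}V_x,\qquad \tilde G_{x,x'}(w,b)\le(1-\sigma)^{-k}|w|(\lambda+\|x'-x\|).\tag{3}$$

Call a state $(p',b')$ *close* to $(p,b)$ if $b'=b$ and $|p'_c-p_c|\le\sigma^2p_c$ for all $c$. In that case $p'=p\circ e^d$ for a vector $d$ with $|d|\le2k\sigma^2$. Shifting $Z$ by $d$ changes its density by a factor of at most $e^{|d|/\sigma}$. Hence, for every $F\ge0$,

$$e^{-2k\sigma}\tilde F(p,b)\le\tilde F(p',b)\le e^{2k\sigma}\tilde F(p,b).\tag{4}$$

Given a set $\Gamma$ of classes and a level $b$, define the *information* of a stage as

$$\iota=\sum_{c<c'\text{ in }\Gamma}(1-B_{cc'})+\sum_{c\in\Gamma}\mathbf P_c[v(y)<b],\qquad B_{cc'}=\sum_y\sqrt{P_c(y)P_{c'}(y)}.$$

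It depends on which reports the stage contains, but not on their outcomes.

**Lemma 3.** *Let $(p,b)$ be a state, let $\Gamma$ be the support of $p$, and let $x_0\le\dots\le x_t$. Suppose that the first $t-1$ stages have total information at most $\sigma^6$, and that the states $(p_0,b),\dots,(p_{t-1},b)$ are close to $(p,b)$. Then*

$$\sum_{r<t}\tilde G_{x_r,x_{r+1}}(p_r,b)\le\kappa\Big(\lambda+\sum_{r<t}\|x_{r+1}-x_r\|\Big),\qquad \kappa=\frac{e^{4k\sigma}}{(1-3k\sigma)(1-\sigma)^k}.$$

*Proof.* Fix $r<t$ and consider the single stage from $x_0$ to $x_r$, started in state $(p,b)$. Each coefficient $B_{cc'}$ lies in $[0,1]$ and is multiplicative over independent reports. This stage therefore has $1-B_{cc'}\le\sigma^6$ for $c,c'\in\Gamma$. By Cauchy–Schwarz,

$$\sum_y|P_c(y)-P_{c'}(y)|\le2\sqrt{2(1-B_{cc'})}\le2\sqrt2\,\sigma^3.$$

Let $\bar P=\sum_cp_cP_c$. The new posterior satisfies $p'_c/p_c=P_c(y)/\bar P(y)$ for $c\in\Gamma$, so $\mathbf E|p'_c/p_c-1|\le2\sqrt2\,\sigma^3$. By a union bound, the level changes with probability at most $\sigma^6$. Markov's inequality now shows that the new state fails to be close to $(p,b)$ with probability at most $2\sqrt2\,k\sigma+\sigma^6\le3k\sigma$.

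Since $G\ge0$, we may discard that event and apply (4) twice:

$$\begin{aligned}(T_{x_0,x_r}\tilde G_{x_r,x_{r+1}})(p,b)&\ge(1-3k\sigma)e^{-2k\sigma}\,\tilde G_{x_r,x_{r+1}}(p,b)\\&\ge(1-3k\sigma)e^{-4k\sigma}\,\tilde G_{x_r,x_{r+1}}(p_r,b).\end{aligned}$$

By the smoothed form of (1), the left sides sum to $\tilde G_{x_0,x_t}(p,b)$. Apply (3) and the triangle inequality. □

*Proof of Theorem 2.* We show by induction on $j$ that, whenever $w$ has at most $j$ nonzero coordinates,

$$V_x(w,b)\le V^0_x(w,b)+j\eta|w|.\tag{5}$$

The case $j=0$ is trivial. For $j\ge1$, homogeneity lets us take $w$ to be a probability vector $p$. Let $\Gamma$ be its support.

Run an arbitrary policy $\pi$ from position $x$ and state $(p,b)$, and let $\mathrm{cost}(\pi)$ be its expected cost without prices. *Halt* as soon as $\pi$ stops or some class in $\Gamma$ has posterior below $\theta$. At that moment,

$$V\le(\text{expected remaining cost of }\pi)+(j-1)\eta+\eta/3.\tag{6}$$

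If $\pi$ has stopped, this holds because $V$ is at most the current level. Otherwise, remove the small coordinate by (2), apply the induction hypothesis, and use the monotonicity of $V^0$.

Divide the run before the halt into *epochs*. An epoch ends with the first stage after which one of the following holds:

1. the state is not close to the initial state of the epoch;
2. the total information of the stages of the epoch exceeds $\sigma^6$;
3. the run halts.

We claim that the expected number of epochs is at most $M$. The level changes at most $L$ times. Any other ending of the first kind moves the posterior by Euclidean distance at least $\theta\sigma^2$. The posterior is a martingale in the simplex, so its squared increments over the epochs have expected sum at most 1. There are thus at most $\theta^{-2}\sigma^{-4}$ such endings in expectation.

For endings of the second kind, consider the potential

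$$Lb+\sum_{c<c'}\sqrt{p_cp_{c'}}\in[0,L+k]$$

of the current state. A stage multiplies $\sqrt{p_cp_{c'}}$ by $B_{cc'}$ in expectation. Before the halt, all posteriors in $\Gamma$ are at least $\theta$. Each stage therefore lowers the potential by at least $\theta\iota$ in expectation. The expected total information is at most $(L+k)/\theta$, which allows at most $(L+k)/(\theta\sigma^6)$ such endings in expectation. The third kind occurs at most once, and the claim follows.

Given the history, a stage from $x_r$ to $x_{r+1}$ in state $(p_r,b_r)$ lowers $\tilde V$ by $\tilde G_{x_r,x_{r+1}}(p_r,b_r)$ in expectation. Hence

$$\tilde V_x(p,b)=\mathbf E\sum_r\tilde G_{x_r,x_{r+1}}(p_r,b_r)+\mathbf E[\tilde V\text{ at the halt}].$$

Lemma 3 is a deterministic inequality, so it applies to every realized epoch. Combining it with (3) and (6) gives

$$(1+\sigma)^{-k}V_x(p,b)\le\kappa\big(\lambda M+\mathrm{cost}(\pi)+(j-1)\eta+\eta/3\big).$$

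Here $\lambda M=\eta/3$ and $(1+\sigma)^k\kappa\le e^{13k\sigma}$. Since $V_x(p,b)\le1$, we have $e^{-13k\sigma}V_x(p,b)\ge V_x(p,b)-\eta/3$. Thus $V_x(p,b)\le\mathrm{cost}(\pi)+j\eta$, which proves (5).

Apply (5) at position $0$ and state $(p^0,1)$. Including the rounding error, the priced optimum is at most $\mathrm{OPT}_1+2\delta$. Choose a policy of priced cost at most $\min\{1,\mathrm{OPT}_1+3\delta\}$ and truncate it at $1/\delta$. By Lemma 2, the result satisfies the theorem with $R=\lceil1/(\lambda\delta)\rceil$. □

## 4 Dynamic Policy

A policy with few stages may still have exponentially many branches, and each stage has exponentially many candidates. We remove these two obstacles, and then remove the cap.

### 4.1 Plan Model

Put

$$H=2/\delta,\qquad g=\delta/(nR),\qquad K=RH+1,\qquad s=\lceil(RkK/\delta)^2\rceil.$$

After a stage with outcome $y$, form the probability vector $u(y)=P(y)/|P(y)|$. Draw $s$ independent indices from it, and let $\hat u$ be their empirical distribution. The pair $(\hat u,v(y))$ is the *message* of the stage.

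A *plan* is a complete tree of depth $R$ in which every internal node has one child for each possible message. Every internal node carries a stage whose coordinates are multiples of $g$ in $[0,H]$. Zero stages are allowed. To execute a plan, run the stage at the current node and follow the resulting message. The shape of the tree depends only on $k$ and $\delta$.

### 4.2 Properties

**Lemma 4.** *Some plan has all stage durations at most $H$ and expected cost at most $\mathrm{OPT}_1+6\delta$.*

*Proof.* Take the policy of Theorem 2 and round every coordinate of every stage up to a multiple of $g$. The new policy sees all reports needed to simulate the old one. Its total duration grows by at most $Rng=\delta$, so every stage has duration at most $H$. Pad it with zero stages to depth $R$.

Consider only stages on this grid with duration at most $H$. At a given position and level, let $A_r(w)$ and $A'_r(w)$ be the optimal weighted costs of policies and of plans of depth $r\le R$. The function $A_r$ is concave and homogeneous. We prove by induction that

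$$A'_r(w)\le A_r(w)+r\gamma|w|,\qquad\gamma=kK/\sqrt s.$$

For $r=0$ the two costs agree. For $r>0$, use the first stage of an optimal policy. After the message $(\hat u,\ell)$, use a plan that is optimal for the weights $w\circ\hat u$ at the new position and level. Its cost under each class lies in $[0,K]$. An outcome $y$ with $u=u(y)$ therefore contributes at most

$$|P(y)|\ \mathbf E\big[A_{r-1}(w\circ\hat u)+(r-1)\gamma|w\circ\hat u|+K|w\circ(\hat u-u)|\big]$$

to the continuation cost. We have $\mathbf E\hat u=u$ and $\mathbf E|\hat u_c-u_c|\le1/\sqrt s$. By Jensen's inequality, the contribution is at most

$$A_{r-1}(w\circ P(y))+(r-1)\gamma|w\circ P(y)|+|P(y)|\,K|w|/\sqrt s.$$

Summing over $y$ and using $\sum_y|P(y)|=k$ completes the induction. Finally, $R\gamma\le\delta$. □

Next we describe a stage by a bounded number of quantities. Let $\Delta$ be the probability simplex in $\mathbb R^k$. For $\alpha\in\Delta$, write $u^\alpha=\prod_cu_c^{\alpha_c}$, with $0^0=1$. For $\alpha\in\Delta$ and a level $\ell$, define the *moment*

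$$h(\alpha,\ell)=\sum_{y:\,v(y)\ge\ell}P(y)^\alpha.$$

It lies in $[0,1]$ by Hölder's inequality. A minimum is at least $\ell$ exactly when all its terms are. By A4, a moment of a stage is thus the product of the corresponding moments of its reports.

The next lemma is a form of the uniqueness theorem for Hellinger transforms [16]. We include a proof.

**Lemma 5.** *The functions $u^\alpha$ with rational $\alpha\in\Delta$ span a dense subspace of the continuous functions on $\Delta$.*

*Proof.* Otherwise, some nonzero finite signed measure $\nu$ annihilates all of them. Let $\Delta_\Gamma$ be the set of points of $\Delta$ with support exactly $\Gamma$. Choose an inclusion-maximal $\Gamma$ such that the restriction of $\nu$ to $\Delta_\Gamma$ is nonzero.

If $\alpha$ has support $\Gamma$, then $u^\alpha$ vanishes unless the support of $u$ contains $\Gamma$. Hence $\int_{\Delta_\Gamma}u^\alpha\,d\nu=0$ for all rational $\alpha\in\Delta_\Gamma$. For $|\Gamma|=1$ this is already a contradiction.

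For $|\Gamma|>1$, continuity and analytic continuation extend the identity to complex $(\alpha_c)_{c\in\Gamma}$ with positive real parts and sum 1. Take all real parts equal to $1/|\Gamma|$, and fix $c_0\in\Gamma$. Consider the image of the measure $\prod_{c\in\Gamma}u_c^{1/|\Gamma|}\,d\nu$ on $\Delta_\Gamma$ under the map $u\mapsto(\ln(u_c/u_{c_0}))_{c\in\Gamma\setminus\{c_0\}}$. The identity says that its Fourier transform is zero. The map is a homeomorphism and the density is positive. Thus $\nu$ vanishes on $\Delta_\Gamma$, a contradiction. □

**Lemma 6.** *From $k$ and $\delta$ one can compute a finite set of rational exponents $\alpha$, a rational $\zeta\in(0,1)$, and polynomials $\Phi_1,\dots,\Phi_k$. Their variables are the durations of the nodes of a plan and their moments for these exponents. The polynomial $\Phi=\sum_cp^0_c\Phi_c$ satisfies the following.*

1. *For every plan with stage durations at most $2H$, it is within $\delta$ of the expected cost.*
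2. *For durations in $[0,2H]$ and moments in $[0,1]$, changing each variable by at most $\zeta$ changes it by at most $\delta$.*

*Proof.* The stages on a path of the plan contain disjoint sets of reports. Given the class, the probability of a leaf is therefore the product of the message probabilities along its path. The cost at the leaf is the sum of the durations plus the smallest level on the path. The expected cost under a class is thus a fixed polynomial in durations and message probabilities.

For a possible value $z$ of $\hat u$, let $\varphi_{c,z}(u)$ be $u_c$ times the multinomial probability of drawing $z$ from $u$. Then

$$\mathbf P_c[\hat u=z,\ v(y)\ge\ell]=\sum_{y:\,v(y)\ge\ell}|P(y)|\,\varphi_{c,z}(u(y)).$$

By Lemma 5, approximate $\varphi_{c,z}$ uniformly within $\xi$ by a rational combination of the functions $u^\alpha$. Such a combination can be found by enumeration, since its uniform error can be computed to any precision. We have $|P(y)|\,u(y)^\alpha=P(y)^\alpha$, so the displayed probability is within $k\xi$ of a fixed linear combination of moments. Subtracting consecutive levels gives every message probability within $2k\xi$.

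Substitute these combinations into the cost polynomial to obtain $\Phi_c$. A polynomial has a computable Lipschitz constant on a bounded box. We can therefore choose $\xi$ to ensure the first property, and then $\zeta$ to ensure the second. □

### 4.3 Scheduling Algorithm

A *partial plan* for a set $I$ of algorithms specifies their coordinates at every node. Its *signature* lists, for every node,

- the load $\sum_{i\in I}a_i/m$,
- the peak $\max_{i\in I}a_i$, and
- the numbers $1-h(\alpha,\ell)$ for the reports of $I$ in that stage, for all levels and all exponents of Lemma 6.

The signature of a full plan determines the variables of $\Phi$.

When partial plans for disjoint sets are joined, the three kinds of entries combine by $a+b$, $\max\{a,b\}$ and $a+b-ab$. On their domains, these operations are nondecreasing and 1-Lipschitz in each argument, and their value is at least $\max\{a,b\}$. They also preserve relative error: if both arguments change by a factor of at most $\rho\ge1$, so does the value. For the last operation, this follows from monotonicity and

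$$a/\rho+b/\rho-ab/\rho^2\ge(a+b-ab)/\rho.$$

Let $\chi=1/\lceil4n/\zeta\rceil$. For a single algorithm, use a fixed numerical procedure to replace each entry by a multiple of $\chi$ within distance $\chi$. Keep loads and peaks in $[0,H]$ and the other entries in $[0,1]$. Combining these values exactly gives *rounded signatures*. Their entries are within $n\chi\le\zeta/4$ of the true ones and lie in $\{0\}\cup[\chi,nH]$.

Put $d=\lceil\log_2n\rceil+1$ and $\rho=1+\zeta/(16Hd)$. Divide the range of the entries into $\{0\}$ and consecutive intervals of ratio $\rho$. The *type* of a partial plan records the part that contains each rounded entry.

> **for each** algorithm, find one partial plan of every attainable type.
>
> Place the algorithms at the leaves of a balanced binary tree.
>
> **for each** internal vertex of this tree, from the bottom up, join all pairs of partial plans kept at its two children, and keep one result of each type.
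>
> At the root, discard plans with a stage longer than $2H$.
>
> Evaluate $\Phi$ within $\delta$ on the remaining plans, and **return** the best.

**Fig. 1.** Algorithm 1

**Theorem 3.** *In the capped model, Algorithm 1 returns a plan of expected cost at most $\mathrm{OPT}_1+11\delta$. It runs in time $f_1(k,\delta)N^{O(1)}$ for a computable function $f_1$.*

*Proof.* Consider the plan of Lemma 4. Each of the $d$ layers of the binary tree adds a factor of at most $\rho$ to the error of its representative. Some plan at the root therefore has rounded entries within a factor $\rho^d\le1+\zeta/(8H)$ of those of this plan. The latter are at most $2H$, so the rounded entries differ by at most $\zeta/4$. The true entries differ by at most $\zeta$, and the representative is not discarded.

By Lemma 6, the representative has $\Phi\le\mathrm{OPT}_1+8\delta$. Approximate evaluation adds $2\delta$, and passing from $\Phi$ to the cost adds $\delta$.

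For the running time, treat quantities that depend only on $k$ and $\delta$ as constants. A signature has a constant number $q$ of entries, each with $O(\log^2(2n))$ possible parts. The number of types is $O(\log^{2q}(2n))=O(n)$. Hence there are $O(n^2)$ joins at each vertex, on numbers of polynomial length.

The first line is a dynamic program on the tree of the plan. The position of one algorithm has at most $RH/g+1=O(n)$ values. For each node and starting position, store the attainable types of the entries of its subtree, with one witness each. To fill this table, try the $O(n)$ increments at the node and combine the lists of its children at the resulting position. Different children control different entries, so the number of combinations for one increment is at most the number of types. □

### 4.4 Approximation

An additive error does not directly give Theorem 1, because very rare instances may dominate the expected cost. We therefore begin each time scale with a stage that fails no more often than an optimal policy does on the preceding scale. The additive error is then paid only on this rare event.

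**Lemma 7.** *Given a rational $\tau>0$, one can compute in polynomial time a position $z$ with $\|z\|\le2k\tau$ and the following property. Let $F$ be the event that no report up to $z$ has cost at most $\tau$. Then the cost $C$ of every policy satisfies $\mathbf P[F]\le\mathbf P[C>\tau]$.*

*Proof.* Call an outcome *cheap* if its cost is at most $\tau$. Let $\psi_c(x)$ be the probability, under class $c$, of no cheap outcome up to $x$. We first show that

$$\mathbf P_c[C>\tau]\ge\min_{\|x\|\le\tau}\psi_c(x).\tag{7}$$

Generate each report as follows. Draw a provisional outcome conditioned on not being cheap, or an arbitrary one if this condition has probability zero. Then toss an independent coin, with the appropriate bias, that decides whether to replace it by a cheap outcome.

Run the policy on the provisional outcomes through its last stage that ends by time $\tau$. The resulting position $X$ is independent of the coins and has $\|X\|\le\tau$. With probability $\mathbf E\psi_c(X)$, no report up to $X$ is replaced. The real run then reaches $X$ without a cheap outcome. It either stops there or runs beyond time $\tau$, so $C>\tau$. This proves (7).

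For each $c$, minimize $\psi_c(x)$ subject to $\sum_i\lfloor nx_i/\tau\rfloor\le nm$, where each $x_i$ is zero or a report time of algorithm $i$ not exceeding $\tau$. The objective is a product over algorithms, so the knapsack dynamic program solves this exactly in polynomial time.

Every position of norm at most $\tau$ becomes feasible when rounded down to report times, without changing $\psi_c$. Every feasible position has $\sum_ix_i\le(m+1)\tau$, and hence norm at most $2\tau$. Let $z$ be the coordinatewise maximum of the $k$ minimizers, and average (7) over the classes. □

*Proof of Theorem 1.* Let $U$ be the sum of the last report times of all algorithms plus the largest finite outcome cost. By A5, running everything costs at most $U$. Put

$$\Lambda=\Big\lceil\frac{4k+6}{\epsilon}\Big\rceil,\qquad\delta=\frac{2^{-\Lambda}}{11(2k+1)}.$$

Choose an offset $o\in\{0,\dots,\Lambda-1\}$ uniformly at random. For $j\ge0$, define

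$$\tau_j=2^{o+(j-1)\Lambda},\qquad D_j=(2k+1)\tau_j.$$

Let $J\ge1$ be the first index with $\tau_J\ge U$.

For $j=1,\dots,J$, apply Lemma 7 to $\tau_{j-1}$, obtaining $z_j$ and $F_j$. The event $F_j$ is an intersection of conditions on single reports. Conditioning on it changes the prior and the distributions of these reports, but preserves A4. A class under which $F_j$ is impossible receives prior zero and keeps its old distributions.

Apply Theorem 3 to the conditioned input with the cap $D_j$, and call the plan $\pi_j$. In the original units, its additive error is $11\delta D_j=\tau_{j-1}$. If $\mathbf P[F_j]=0$, any plan will do.

The policy runs in phases $j=1,\dots,J$. In phase $j$ it does the following.

1. Advance every algorithm at least to $z_j$. If $F_j$ does not hold, stop.
2. Replay $\pi_j$ from position zero. If $\pi_j$ sees a solution of cost at most $D_j$, stop when it ends.

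If the policy has not stopped after phase $J$, it runs everything.

Let $W_j$ be the capped cost that $\pi_j$ would have if run alone on the same reports and with the same random choices. Step 1 of phase $j$, including a solution accepted there, costs at most $2k\tau_{j-1}+\tau_{j-1}=D_{j-1}$. If step 2 does not stop, then $W_j$ contains the term $D_j$. This term pays for step 1 of the next phase, or for the final run. The cost of the policy is therefore at most

$$D_0+\sum_{j=1}^J\mathbf 1_{F_j}W_j.\tag{8}$$

Now take any policy of finite expected cost. Let $C$ be its cost and let $S(t)=\mathbf P[C>t]$. Stop it before any stage that would end after time $\tau_j$. With the cap $D_j$, its cost is then at most

$$\min\{C,\tau_j\}+D_j\mathbf 1_{C>\tau_j}\le\tau_{j-1}+C_j+D_j\mathbf 1_{C>\tau_j},$$

where $C_j=\min\{C,\tau_j\}-\min\{C,\tau_{j-1}\}\ge0$. The stopped policy is also a policy for the conditioned input. Theorem 3 and the bound $\mathbf P[F_j]\le S(\tau_{j-1})$ give

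$$\mathbf E[\mathbf 1_{F_j}W_j]\le\mathbf EC_j+2\tau_{j-1}S(\tau_{j-1})+D_jS(\tau_j).$$

We have $\sum_jC_j\le C$. Also $S(\tau_0)=1$, because $\tau_0<1$ and no report arrives before time 1. For a fixed offset, the expectation of (8) is thus at most

$$\mathbf EC+(2k+3)\sum_{j=0}^J\tau_jS(\tau_j).$$

Over all offsets, each power of two occurs at most once in this sum, and $\sum_{i\in\mathbb Z}2^iS(2^i)\le2\,\mathbf EC$. Averaging over the offset bounds the expected cost by

$$\Big(1+\frac{4k+6}\Lambda\Big)\mathbf EC\le(1+\epsilon)\,\mathbf EC.$$

Taking the infimum over the compared policies proves the guarantee.

There are $\Lambda$ offsets and $O(N)$ phases for each, so the construction has the claimed running time. Executing a plan requires only products of report probabilities and $s$ random draws per stage. □

## 5 Applications and Limits

### 5.1 Applications

**Corollary 1.** *Suppose that the running times of $n$ decision algorithms are independent given one of $k$ classes, with explicit finite distributions on the positive integers and $\infty$. Suppose that some algorithm finishes with probability one. Under A1, a randomized schedule whose expected solution time is within a factor $1+\epsilon$ of optimal can be computed in time $f(k,\epsilon)N^{O(1)}$.*

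*Proof.* Place a report at each possible running time $t$ of each algorithm. Under class $c$, give it cost 0 with the conditional probability that the running time equals $t$, given that it is at least $t$. Otherwise give it cost $\infty$. The first report of cost 0 has the required distribution. Apply Theorem 1, and stop at the first solution. □

If every instance is solvable by exactly one algorithm, as in [1], the independence condition holds with one class per algorithm. Corollary 1 allows any number of algorithms for each class, and one algorithm may serve several classes. Theorem 1 further allows probes and feature computations that satisfy A4. These are reports whose outcomes all have cost $\infty$.

In the minimum-cost Pandora's box problem, boxes are opened adaptively at known costs. The objective is the total opening cost plus the smallest value found.

**Corollary 2.** *Suppose that the opening costs are positive rationals. Suppose that the values are nonnegative rationals drawn from an explicit mixture of $k$ product distributions with finite supports. A randomized policy within a factor $1+\epsilon$ of the fully adaptive optimum can be computed in time $f(k,\epsilon)N^{O(1)}$.*

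*Proof.* Scale the costs and values to integers and take $m=1$. Each box becomes an algorithm with one report, emitted at a time equal to its opening cost. Every box-opening policy is a policy in our model. Conversely, the duration of a policy in our model is at least the total opening cost of the boxes that have reported. The optima are therefore equal, and Theorem 1 applies. □

### 5.2 Limits

We use two published results. Min sum set cover asks for an order of given sets that minimizes the sum, over all elements, of the index of the first set containing the element. For every $\epsilon>0$, approximating it within $4-\epsilon$ is NP-hard [5]. Computing the total variation distance between two product distributions on $\{0,1\}^d$ is #P-hard [19].

**Theorem 4.** *Let $m=1$ and let all outcome costs be $0$ or $\infty$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy within a fixed factor below 4 can be constructed and evaluated in time polynomial in both $N$ and $k$.*
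2. *Computing* OPT *exactly is #P-hard for $k=2$.*

*Proof.* The first part uses the reduction of [4]. The classes are the elements, with a uniform prior. Each set is an algorithm that reports at time 1 and solves exactly its own elements. Simulate a policy on negative reports until the sets that have reported cover all elements. This gives an order whose average cover time is, in expectation, at most the cost of the policy. Repeating the simulation gives a factor below 4 with high probability.

For the second part, take two product distributions at distance $\beta$ and two equally likely classes. Create $d$ unit-time probes that report the coordinates of a sample from the distribution of the class. Add two algorithms, each of which solves only its own class, at time $B$.

The smallest probability of guessing the class incorrectly from all probes is $(1-\beta)/2$. If the wrong algorithm reaches time $B$ first, the total time is at least $2B$. Hence

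$$B\,\frac{3-\beta}2\le\mathrm{OPT}\le d+B\,\frac{3-\beta}2,$$

where the upper bound comes from running all probes first. The number $\beta$ is a rational with a known denominator of polynomial length. For a sufficiently large $B$ of polynomial length, OPT determines $\beta$. □

## 6 Conclusion

When reports are independent given a hidden class, the only superpolynomial dependence needed for near-optimal adaptive scheduling is on the number of classes and the precision. The numbers of algorithms, processors and reports enter polynomially. The reason is Theorem 2: on one time scale, a scheduler needs to revise its allocation only $(k/\delta)^{O(1)}$ times.

The function $f$ obtained here is far too large for practical use. Unlike the scheme of [1] for a constant number of algorithms, ours is not polynomial in $1/\epsilon$. We do not know whether a fully polynomial scheme exists for two classes.

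We also assumed that the model is known, and that the reports of one algorithm depend on each other only through the class. Extending Theorem 1 to algorithms with their own observable Markov state remains open.
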